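# The Size of Ideal Formulations for Single-Product Pooling Sets with Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooling problem with binary variables, a fixed cost is charged for each raw material used in a pool. D'Ambrosio, Linderoth and Luedtke derived cutting planes for this problem from a mixed-integer linear set $X$ that describes one product and one attribute. We ask how many constraints are needed to describe the convex hull of $X$, and of its analogue for several attributes, when auxiliary variables are allowed. For $n$ inputs and fixed numbers $\ell$ of pools and $k$ of attributes, the worst-case answer is $n^{e+o(1)}$, where

$$e=\min\{\ell+k,\ \lceil(\ell+3k)/2\rceil\}.$$

If $\ell\le k+1$, it is $\Theta(n^{\ell+k})$, so listing the basic blends is optimal up to a constant factor. The upper bounds are attained by linear formulations. The lower bounds also hold for second-order cone formulations and for the convex hull of the underlying bilinear set.

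## 1 Introduction

In a pooling problem, raw materials are mixed in intermediate pools, and the pools feed products that must meet quality specifications. The model arises in refining and water treatment. Mixing makes it nonconvex, and charging for the connections between inputs and pools makes it discrete as well.

D'Ambrosio, Linderoth and Luedtke [7] isolate one product and one attribute and relax the bilinear equations. This gives a mixed-integer linear set $X$, for which they derive *quality inequalities* and *pooling flow cover inequalities*. Each inequality uses the binary variables of a single pool. Papageorgiou, Toriello, Nemhauser and Savelsbergh [15] give two exponential classes of facets for a related single-consumer blending set, and these describe its hull in special cases. For the continuous problem, convex nonlinear relaxations are derived in [8, 14].

This paper asks what it would cost to complete the approach of [7]. How large must an exact formulation of $\operatorname{conv}(X)$ be, and how much does each further pool or attribute add? We determine the worst-case exponent for every fixed number of pools and attributes. With one attribute it is $\lfloor\ell/2\rfloor+2$. Thus one pool requires order $n^2$ constraints and two pools require order $n^3$, while a third pool changes only the constant factor. With one pool and $k$ attributes the order is $n^{k+1}$.

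Superpolynomial lower bounds are known for knapsack polytopes [2, 16]. Bounds whose exponent grows with a fixed parameter were obtained in [12], and bounds exponential in the dimension were recently obtained for explicit stable set polytopes [19]. Such bounds give the logarithm of the size at best up to a constant factor, so they do not distinguish $n^2$ from $n^3$, or $n^{\ell/2}$ from $n^\ell$. We know of no earlier work that determines the exponent for these pooling sets.

Our main tool comes from a feature of the quality inequalities of [7]: opening one input reverses a hinge function in the slack. We show that this reversal can be iterated. Each class of $s$ inputs that takes part in a blend then multiplies the lower bound by $s/2$. Pools that hold a single input are handled by a separate construction from Reed–Solomon codes.

Several standard ideas are used. The upper bound combines disjunctive programming [3], the meet-in-the-middle method [13] and range decompositions [4]. The lower bound is a rectangle covering argument [11, 18], adapted to second-order cones through their faces as in [10]. It also uses random sampling in the manner of [6], sunflowers as in monotone circuit bounds [9, 17], and the fixing of carries as in [1].

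Section 2 defines the sets and states the result. Section 3 constructs the formulations, and Section 4 proves the lower bounds.

## 2 The Pooling Problem

### 2.1 Mathematical formulation

There is one product. The inputs, pools and attributes form sets $I$, $L$ and $K$, of sizes $n$, $\ell$ and $k$. Let $a_{ir}$ be the amount by which input $i$ exceeds the product's upper bound on attribute $r$; it may be negative. Let $Y_l>0$ bound the flow from pool $l$.

For input $i$ and pool $l$, the variable $w_{il}$ is a flow, $q_{il}$ is a proportion, and the binary variable $v_{il}$ opens the arc. We study

$$
X=\Big\{(w,q,v)\in\mathbb R^{2n\ell}\times\{0,1\}^{n\ell}\ \Big|\
\begin{array}{ll}
\sum_{l}\sum_{i}a_{ir}w_{il}\le0 & \forall r\in K,\\
\sum_i q_{il}\le 1 & \forall l\in L,\\
0\le w_{il}\le Y_lq_{il},\quad q_{il}\le v_{il} & \forall i\in I,\ l\in L
\end{array}\Big\}.
$$

For $k=1$ this is the set of [7, Section 3]. It relaxes the bilinear set

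$$X^{\rm bil}=\Big\{(w,q,v)\in X\ \Big|\ w_{il}=q_{il}\sum_{i'\in I}w_{i'l}\quad\forall i\in I,\ l\in L\Big\}.$$

A *formulation of size $S$* of a convex set expresses it as an affine image of a set defined by linear equations and $S$ constraints $A_\mu y+b_\mu\in\mathbb L_\mu$. Here each $\mathbb L_\mu$ is a second-order cone of any dimension. The formulation is *linear* if all these constraints are linear inequalities. Equations and variables are not counted.

### 2.2 Example

Take one pool and one attribute. As in [7], put $\alpha_i=|a_i|$, and let $I^+$ and $I^-$ contain the inputs with $a_i\ge0$ and $a_i<0$. Write $x_+=\max\{x,0\}$. For $i\in I^+$ and $i^*\in I^-$, quality inequality (4) of [7] reads

$$\sum_{j\in I^-}(\alpha_j-\alpha_{i^*})_+w_j+\alpha_{i^*}Y(v_i-q_i)-\alpha_iw_i\ \ge\ 0 .$$

Fill the pool with an on-target blend of one input $i'\in I^+$ and one input $j\in I^-$, and open only these two arcs. The slack is

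$$(\alpha_j-\alpha_{i^*})_+\,w_j\quad\text{if }i'\ne i,\qquad\qquad(\alpha_{i^*}-\alpha_j)_+\,w_j\quad\text{if }i'=i .$$

So the choice of $i'$ decides on which side of the threshold $\alpha_{i^*}$ the inequality is tight. Section 4.2 repeats this effect once for every input in a blend.

### 2.3 The main result

Define

$$e(\ell,k)=k+\Big\lceil\frac{\ell+\min\{k,\ell\}}2\Big\rceil=\min\Big\{\ell+k,\ \Big\lceil\frac{\ell+3k}2\Big\rceil\Big\}.$$

**Theorem 2.1.** *Fix $\ell,k\ge1$ and let $e=e(\ell,k)$.*

*(a) For every instance, $\operatorname{conv}(X)$ has linear formulations of sizes $O(n^{\ell+k})$ and $O(n^e\log^{2k}n)$.*

*(b) For every $\varepsilon>0$ and all sufficiently large $n$, there is an instance with all $Y_l=1$ in which every formulation of every convex set $R$ with $X^{\rm bil}\subseteq R\subseteq\operatorname{conv}(X)$ has size at least $n^{e-\varepsilon}$.*

*(c) If $\ell\le k+1$, then $e=\ell+k$. In this case, for every $n\ge\ell+k$, there is an instance for which (b) holds with the bound*

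$$\frac14\Big(\frac12\Big\lfloor\frac n{\ell+k}\Big\rfloor\Big)^{\ell+k}-1 .$$

**Table 1: The exponent $e(\ell,k)$**

| $\ell$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $k=1$ | 2 | 3 | 3 | 4 | 4 | 5 | 5 |
| $k=2$ | 3 | 4 | 5 | 5 | 6 | 6 | 7 |
| $k=3$ | 4 | 5 | 6 | 7 | 7 | 8 | 8 |

Part (c) has no hidden constants, so $k$ may grow with $n$. For $n\ge8$, one pool with $\lfloor n/4\rfloor-1$ attributes can require size $2^{\lfloor n/4\rfloor-2}-1$.

The theorem concerns exact formulations in the worst case. We make no claim about approximate or semidefinite formulations, and part (a) does not apply to $\operatorname{conv}(X^{\rm bil})$.

## 3 Small formulations

A *selection* chooses one option from each of several groups. We encode it by one unit vector per group.

**Proposition 3.1.** *Fix $h,c\ge0$. Let $U$ be the set of selections from $h$ groups of $2n+1$ options that satisfy $c$ given linear inequalities. Then $\operatorname{conv}(U)$ has a linear formulation of size $O(n^{\lceil h/2\rceil}\log^cn)$.*

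*Proof.* Split the groups as evenly as possible into a left and a right half, and write $u=(u',u'')$. Each inequality has the form $f'(u')\le f''(u'')$. Sort all half-selections by these values, putting left halves first in case of ties. Write their positions with $B=O(\log n)$ bits. The inequality holds exactly when, for some word $z$, the position of $u'$ begins with $z0$ and that of $u''$ begins with $z1$.

Choosing one word for each inequality gives a product set $U'_{\mathbf z}\times U''_{\mathbf z}\subseteq U$. These sets cover $U$, and each half-selection occurs in at most $B^c$ of them.

Introduce a nonnegative weight for each occurrence. For each $\mathbf z$, require the left and right weights to have the same sum, and require all left weights to sum to one. The weighted sums of the half-selections then range exactly over $\operatorname{conv}(U)$. ∎

*Proof of Theorem 2.1(a).* The constraints $0\le w_{il}\le Y_lq_{il}$ and $\sum_iq_{il}\le1$ of pool $l$ define a simplex. Its $2n+1$ vertices are $(0,0)$, $(0,\mathbf e_i)$ and $(Y_l\mathbf e_i,\mathbf e_i)$. Call them *modes*.

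Fixing $v$ leaves a product of faces of these simplices, cut by the $k$ quality constraints. Let $x$ be a vertex of this polytope. It lies in the relative interior of a product $\prod_l\operatorname{conv}(\mathcal M_l)$, where each $\mathcal M_l$ is a set of modes. The product has dimension $d=\sum_l(|\mathcal M_l|-1)$. Since $x$ is a vertex, some $d$ tight quality constraints determine it within the affine hull of the product. In particular, $d\le k$.

Let $v^\circ\le v$ open exactly the arcs that occur in the sets $\mathcal M_l$. Call $(x,v^\circ)\in X$ a *basic blend*.

Setting one coordinate of $v$ to one is an affine map from $X$ into $X$. Therefore $\operatorname{conv}(X)$ is closed under increasing $v$ within the unit cube. It follows that, for any polytope $P_0\subseteq\operatorname{conv}(X)$ containing all basic blends,

$$\operatorname{conv}(X)=\{(w,q,v)\mid (w,q,v')\in P_0\text{ for some }v'\text{ with }v'\le v\le \mathbf 1\}.$$

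This costs $2n\ell$ inequalities beyond those for $P_0$. Since $\sum_l|\mathcal M_l|\le\ell+k$, there are $O(n^{\ell+k})$ basic blends. Taking their convex hull as $P_0$ proves the first bound.

For the second bound, fix the $\beta\le\min\{d,\ell\}$ pools with $|\mathcal M_l|\ge2$, their mode sets, and $d$ quality constraints that give a nonsingular system. For given $d$ and $\beta$ there are $O(n^{d+\beta})$ such choices.

Let $u$ select one mode for each of the other $\ell-\beta$ pools. Solving the system expresses $(x,v^\circ)$ as an affine function of $u$. This point lies in $X$ if its $d+\beta$ barycentric coordinates in the fixed mode sets are nonnegative and the other $k-d$ quality constraints hold. These are at most $2k$ linear inequalities in $u$, so Proposition 3.1 applies.

The convex hull of a union of polytopes with linear formulations of sizes $S_1,S_2,\dots$ has one of size $\sum_t(S_t+1)$ [3]. We obtain a suitable $P_0$ of size $O(n^e\log^{2k}n)$, because

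$$d+\beta+\Big\lceil\frac{\ell-\beta}2\Big\rceil=d+\Big\lceil\frac{\ell+\beta}2\Big\rceil\le e .\qquad∎$$

## 4 Lower bounds

### 4.1 Hinges

Let $V$ be a finite point set, and let $\tau$ be an affine function that is injective on $V$. A set $\Phi\subseteq V$ is a *hinge at* $x^*$ if $x^*\in\Phi$ and, for every sufficiently small $\eta>0$, some affine function $G$ satisfies

$$G(x)\ge\big(\tau(x^*)+\eta-\tau(x)\big)_+\quad\forall x\in V,\qquad\text{with equality on }\Phi. \tag{1}$$

Suppose that a hinge $\Phi(x)$ is given at every $x\in V$, and let $A\subseteq V$ carry a linear order. An element $x\in A$ is *stranded* if no later element of $A$ lies in $\Phi(x)$.

We call $(V,\tau)$ *$\kappa$-hard* if there is a random family of hinges such that every fixed ordered subset of $V$ has at most $\kappa$ stranded elements in expectation.

Hardness is preserved by affine isomorphisms and by increasing affine changes of $\tau$. An affinely independent set is $1$-hard, since we may take $\Phi(x)=V$.

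**Proposition 4.1.** *If $(V,\tau)$ is $\kappa$-hard, then every formulation of $\operatorname{conv}(V)$ has size at least $|V|/(4\kappa)-1$.*

*Proof.* Put $Z(x)=\{x'\in\Phi(x)\mid\tau(x')>\tau(x)\}$. Ordering sets by $\tau$ gives

$$\mathbb E\,\big|\{x\in A\mid A\cap Z(x)=\emptyset\}\big|\le\kappa\qquad\forall A\subseteq V. \tag{2}$$

In particular, at most $\kappa$ points have $Z(x)=\emptyset$ in expectation.

Take a formulation of size $S$. Choose a feasible preimage $y_x$ of each $x\in V$, and put $u_\mu(x)=A_\mu y_x+b_\mu$. If $Z(x)\neq\emptyset$, let $\bar y$ be the average of $y_{x'}$ over $x'\in Z(x)$. Say that $\mu$ *separates* $x$ if $u_\mu(x)$ lies outside the smallest face of $\mathbb L_\mu$ containing $A_\mu\bar y+b_\mu$.

Some $\mu$ separates $x$. Otherwise $\bar y+\delta(\bar y-y_x)$ would be feasible for small $\delta>0$. For small $\eta$, the function $G$ of (1) at $x$ is nonnegative on $V$, zero on $Z(x)$, and equal to $\eta$ at $x$. It would take the value $-\delta\eta$ at the image of this feasible point, which is impossible.

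Fix $\mu$. Every proper face of $\mathbb L_\mu$ is $\{0\}$ or a ray. So if $\mu$ separates $x$, then $u_\mu(x)\ne0$, and the nonzero vectors $u_\mu(x')$ with $x'\in Z(x)$ lie on a single ray that does not contain $u_\mu(x)$.

Keep each ray spanned by a nonzero vector in $u_\mu(V)$ with probability $1/2$, independently of the other rays and of the hinges. Let $A$ consist of the points whose vector spans a kept ray. If $\mu$ separates $x$, then with probability at least $1/4$ we have $x\in A$ and $A\cap Z(x)=\emptyset$. By (2), $\mu$ separates at most $4\kappa$ points in expectation. Hence $|V|\le\kappa+4\kappa S$. ∎

### 4.2 Adding an input to a blend

The next proposition multiplies the number of points by $s$ and the hardness parameter by only two. We write $[s]=\{1,\dots,s\}$.

**Proposition 4.2.** *Let $(V,\tau)$ be $\kappa$-hard, and let*

$$V'=\{(x,\mathbf e_j,\tau(x)\mathbf e_j)\mid x\in V,\ j\in[s]\}.$$

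*Denote these points by $(x,j)$. Let $\tau'(x,j)=c_j+b_j\tau(x)$, where all $b_j>0$, and suppose that $\tau'(x,j)<\tau'(x',j')$ whenever $j<j'$. Then $(V',\tau')$ is $2\kappa$-hard.*

*Proof.* The function $\tau'$ is affine and injective on $V'$. Let $\Phi$ be the random family of hinges for $V$, and let $R\subseteq[s]$ be an independent uniformly random subset. Define $\Phi'(x^*,j^*)$ to consist of the points $(x,j)$ with $x\in\Phi(x^*)$ that satisfy one of the following:

- $j=j^*$;
- $j\in R$ and $\tau(x)\le\tau(x^*)$;
- $j\notin R$ and $\tau(x)>\tau(x^*)$.

*These sets are hinges.* For small $\eta>0$, put $\theta'=\tau'(x^*,j^*)+\eta$ and $\theta=\tau(x^*)+\eta/b_{j^*}$. Let $G\ge(\theta-\tau)_+$ be affine, with equality on $\Phi(x^*)$. Define

$$G'(x,j)=b_{j^*}\Big[G(x)+\mathbb 1_{\{j\in R\setminus\{j^*\}\}}\big(\tau(x)-\theta\big)\Big]+\mathbb 1_{\{j<j^*\}}\big(\theta'-\tau'(x,j)\big).$$

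This is an affine function on $V'$.

If $j=j^*$, then $G'=b_{j^*}G\ge(\theta'-\tau')_+$, with equality for $x\in\Phi(x^*)$.

If $j\ne j^*$, the last term equals $(\theta'-\tau')_+$ because $\eta$ is small. The bracket is nonnegative, since it is at least $(\theta-\tau)_+$ for $j\notin R$ and at least $(\tau-\theta)_+$ for $j\in R$. It vanishes when $(x,j)\in\Phi'(x^*,j^*)$. This proves (1).

*Few points are stranded.* Fix an ordered set $A\subseteq V'$ and condition on $\Phi$. For $a=(x^*,j^*)\in A$, let $J(a)$ be the set of $j$ such that some $(x,j)\in A$ with $x\in\Phi(x^*)$ comes after $a$.

If $j^*\in J(a)$, then $a$ is not stranded. Let $A^\circ$ consist of the remaining elements of $A$. For $a\in A^\circ$, choose one such point $(x,j)$ for each $j\in J(a)$. These points belong to $\Phi'(a)$ independently with probability $1/2$. The conditional expected number of stranded points is therefore at most

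$$\Sigma=\sum_{a\in A^\circ}2^{-|J(a)|}.$$

To bound $\Sigma$, draw another independent uniformly random set $U\subseteq[s]$. Let

$$A_U=\{x\in V\mid(x,j)\in A\text{ for some }j\in U\},$$

ordered by last occurrence among the points of $A$ with $j\in U$.

Let $a=(x^*,j^*)\in A^\circ$. With probability $2^{-|J(a)|-1}$, we have $j^*\in U$ and $U\cap J(a)=\emptyset$. In that event $a$ is the last occurrence of $x^*$, because $x^*\in\Phi(x^*)$, and $x^*$ is stranded in $A_U$. Different such $a$ give different $x^*$.

Thus $\Sigma/2$ is at most the conditional expected number of stranded elements of $A_U$. Since $U$ is independent of $\Phi$, we conclude that $\mathbb E\,\Sigma\le2\kappa$. ∎

### 4.3 Pools that hold a single input

This subsection is needed only when $\ell\ge k+2$. It supplies a hard set from which to start the iteration.

**Proposition 4.3.** *Fix $h\ge2$ and $\varepsilon>0$. For all sufficiently large $s$, there are $h$ groups of at most $s$ options, integer weights on the options, and an integer $\sigma$ with the following property. The set $V$ of selections of total weight $\sigma$ has at least $s^{\lceil h/2\rceil-\varepsilon}$ elements, and $(V,\tau)$ is $s^\varepsilon$-hard for a suitable $\tau$.*

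*Proof.* Fix a prime $p\ge h$ with $p^{\varepsilon/2}\ge h^h$. Let $N=p^d$ be the largest power of $p$ not exceeding $s$.

*Step 1: the selections.* Put $r=\lfloor h/2\rfloor$ and $E=\mathbb F_N^r$. Choose Vandermonde vectors $g_1,\dots,g_h\in E$, any $r$ of which are independent over $\mathbb F_N$. The options of group $l$ are the elements of $E_l=\mathbb F_Ng_l$. The code

$$\mathcal C=\Big\{z\in\textstyle\prod_lE_l\ \Big|\ \sum_lz_l=0\Big\}$$

has $N^{\lceil h/2\rceil}$ elements. Each nonzero element has more than $h/2$ nonzero entries.

From now on, regard $E$ as $\mathbb F_p^{rd}$. The weight of an option is its coordinate vector in $\{0,\dots,p-1\}^{rd}$, read as an integer in base $hp$. Adding $h$ weights causes no carries. A selection lies in $\mathcal C$ exactly when every digit of its total weight is divisible by $p$.

The elements of $\mathcal C$ therefore have at most $h^{rd}\le N^{\varepsilon/2}$ different total weights. Let $\sigma$ be the most frequent one. Then $V\subseteq\mathcal C$, and $|V|\ge N^{\lceil h/2\rceil-\varepsilon/2}\ge s^{\lceil h/2\rceil-\varepsilon}$ for large $s$.

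Choose bijections $\nu_l:E_l\to\{0,\dots,N-1\}$, and put $\tau(z)=\sum_lN^{h-l}\nu_l(z_l)$. This function orders selections lexicographically. Note that every function of the form $\sum_lG_l(z_l)$ is affine in the encoding of $z$.

*Step 2: types.* Write $\lambda\cdot z=\sum_l\lambda_lz_l$. The *type* of a nonzero $\delta\in\mathcal C$ is the subspace

$$\Lambda=\{\lambda\in\mathbb F_p^h\mid\lambda\cdot\delta=0\}.$$

There are at most $p^{h^2}$ types. The type determines the support $T_\Lambda$ of $\delta$, and $|T_\Lambda|>h/2$.

For each type, choose one such $\delta$ and embed the $\mathbb F_p$-span of its entries in $\mathbb F_p^h$. The images $\rho^\Lambda_1,\dots,\rho^\Lambda_h$ of the entries have exactly the linear relations $\Lambda$. Moreover,

$$\emptyset\ne T\subseteq T_\Lambda,\quad\sum_{l\in T}\rho_l^\Lambda=0\quad\Longrightarrow\quad T=T_\Lambda. \tag{3}$$

Otherwise, restricting $\delta$ to $T$ and to $T_\Lambda\setminus T$ would give two nonzero elements of $\mathcal C$ with disjoint supports.

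*Step 3: the hinges.* A *color* is a pair $\gamma=(\Lambda,\varsigma)$ of a type and a sign. Put $m=\lceil(\log s)^{2/3}\rceil$. For every color $\gamma$ and every $t\in[m]$, independently draw a uniformly random linear map $H_{\gamma,t}:E\to\mathbb F_p^h$.

Fix $z^*\in V$. An option $x\in E_l$ *has color* $\gamma=(\Lambda,\varsigma)$ if $l\in T_\Lambda$ and the following hold:

1. All maps of the other colors annihilate $x-z_l^*$.
2. The sequence $H_{\gamma,1}(x-z^*_l),\dots,H_{\gamma,m}(x-z^*_l)$ has a nonzero term, and the first such term is $\rho^\Lambda_l$.
3. If $l=\min T_\Lambda$, then $\nu_l(x)-\nu_l(z_l^*)$ has sign $\varsigma$.

An option has at most one color, and $z_l^*$ has none. Let $\Phi(z^*)$ consist of the $z\in V$ in which every entry $z_l$ equals $z_l^*$ or has a color.

Let $z\in\Phi(z^*)\setminus\{z^*\}$, and suppose that color $\gamma=(\Lambda,\varsigma)$ occurs in $z$. Let $t$ be the least index for which some $H_{\gamma,t}(z_l-z_l^*)$ is nonzero. By conditions 1 and 2, every nonzero vector among these comes from an entry of color $\gamma$ and equals $\rho_l^\Lambda$. The vectors sum to zero because $z-z^*\in\mathcal C$. By (3), all entries in $T_\Lambda$ have color $\gamma$.

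Any two sets $T_\Lambda$ intersect, so no second color occurs. Hence $z$ agrees with $z^*$ outside $T_\Lambda$. By condition 3, $\tau(z)-\tau(z^*)$ has sign $\varsigma$.

For $0<\eta\le1$, define $G(z)=\eta+\sum_lG_l(z_l)$, where

$$G_l(x)=\begin{cases}0&\text{if }x=z_l^*,\\ -\eta/|T_\Lambda|&\text{if }x\text{ has color }(\Lambda,+),\\ N^{h-l}\big(\nu_l(z^*_l)-\nu_l(x)\big)&\text{if }x\text{ has color }(\Lambda,-),\end{cases}$$

and $G_l(x)$ is a large constant otherwise. By the preceding paragraph, $G=(\tau(z^*)+\eta-\tau)_+$ on $\Phi(z^*)$. The large constant gives (1) on the rest of $V$. So $\Phi(z^*)$ is a hinge at $z^*$.

*Step 4: sunflowers.* Fix an ordered set $A\subseteq V$ and put $D=2^m$. For $z^*\in A$ and $\gamma=(\Lambda,\varsigma)$, a *$\gamma$-sunflower at $z^*$* is a set $P\subseteq A$ of $D$ elements, all later than $z^*$, such that:

- all differences of distinct elements of $P\cup\{z^*\}$ have type $\Lambda$;
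- $\tau(z)-\tau(z^*)$ has sign $\varsigma$ for every $z\in P$.

Fix such a $P$, and let $H:E\to\mathbb F_p^h$ be a uniformly random linear map. Call $z\in P$ a *hit* if $H(z_l-z_l^*)=\rho_l^\Lambda$ for all $l$. We claim that

$$\Pr[P\text{ contains no hit}]\le p^{h^2+2h}/D. \tag{4}$$

The entries of $z-z^*$ and the vectors $\rho^\Lambda_l$ have the same relations. So a hit prescribes the restriction of $H$ to the span $E(z)$ of these entries. Its probability is $\zeta=p^{-h(h-\dim\Lambda)}\ge p^{-h^2}$.

The events for $z$ and $z'$ are independent if $E(z)\cap E(z')=\{0\}$. Otherwise $\lambda\cdot(z-z^*)=\lambda'\cdot(z'-z^*)$ for some $\lambda$ and some $\lambda'\notin\Lambda$. Given $z$, $\lambda$ and $\lambda'$, at most one $z'\in P$ satisfies this equation, because differences within $P$ have type $\Lambda$.

The number of hits thus has mean $D\zeta$ and variance at most $D\zeta p^{2h}$. Chebyshev's inequality gives (4).

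*Step 5: counting stranded elements.* The *signature* of $z$ is the list of all vectors $H_{\gamma,t}(z_l)$. There are $2^{O(m)}$ possible signatures; here and below, constants depend on $h$ and $p$. Call $z^*$ *$\gamma$-exceptional* if it is stranded and has a $\gamma$-sunflower whose members all share its signature.

To bound the probability of this event, first reveal the maps of the other colors. Then reveal $H_{\gamma,1},\dots,H_{\gamma,m}$ in turn. Just before revealing $H_{\gamma,t}$, choose by a fixed rule a $\gamma$-sunflower $P_t$ at $z^*$ such that every map revealed so far annihilates $z_l-z^*_l$ for all $z\in P_t$ and all $l$. Stop if there is none.

A hit in $P_t$ for $H_{\gamma,t}$ has color $\gamma$ in every position of $T_\Lambda$ and agrees with $z^*$ elsewhere. It therefore lies in $\Phi(z^*)$. So if $z^*$ is $\gamma$-exceptional, all $m$ sets $P_t$ exist and none contains a hit. Applying (4) conditionally at each step bounds the probability by

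$$(p^{h^2+2h}/D)^m=2^{-m^2+O(m)}.$$

Since $|V|\le s^h$ and $m^2\ge(\log s)^{4/3}$, the expected number of exceptional elements is at most one for large $s$.

Now consider the stranded elements with a given signature that are not exceptional for any color. They cannot include $2D$ elements whose pairwise differences all have the same type. If they did, let $z^*$ be the earliest of these. Among the other $2D-1$, some $D$ would lie on the same side of $z^*$ with respect to $\tau$, making $z^*$ exceptional.

The Erdős–Rado lemma [9] states that any family of more than $f!\,(2D-1)^f$ sets of size $f$ contains $2D$ sets whose pairwise intersections are all equal. Apply it with $f=p^h$ to the distinct sets $\{(\lambda,\lambda\cdot z)\mid\lambda\in\mathbb F_p^h\}$. Equal intersections give differences of equal type. Each signature therefore contributes at most $f!\,(2D)^f=2^{O(m)}$ stranded elements that are not exceptional.

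The expected number of stranded elements is $2^{O(m)}$, which is at most $s^\varepsilon$ for large $s$. ∎

### 4.4 The pooling instances

*Proof of Theorem 2.1(b) and (c).* Put

$$s=\Big\lfloor\frac n{\ell+k}\Big\rfloor,\qquad\beta=\min\{k,\ell\},\qquad h=\ell-\beta,\qquad g=k+\beta .$$

All capacities equal one. There will be $h$ *pure* pools and $\beta$ *blending* pools, and each input is assigned to at most one pool.

*The pure pools.* Each pure pool receives one group of at most $s$ inputs. We choose integer weights, a target $\sigma$, and a $\kappa_0$-hard set $(V_0,\tau_0)$ consisting of the selections of weight $\sigma$:

- If $h=0$, then $V_0$ consists of the empty selection.
- If $h=1$, then $V_0$ consists of the $s$ unit vectors.
- If $h\ge2$, we use Proposition 4.3.

In the first two cases the weights and $\sigma$ are zero, $\tau_0$ is any injective function, and $\kappa_0=1$. Let $\omega(q)$ be the linear function of the pure pools' proportions that gives the total weight.

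Define

$$W_0=(s+1)^{-2g},\qquad M_t=(s+1)W_{t-1},\qquad W_t=(s+1)M_t\qquad(t\in[g]),$$

so that $W_0<\dots<W_g=1$. After an increasing affine change, $\tau_0$ takes values in $(0,W_0]$ on all selections, including those outside $V_0$.

*The blending pools.* Distribute the $k$ attributes among the blending pools, giving at least one to each. Each such pool receives one *correcting class* of inputs for each of its attributes, followed by one *filling class*. Every class has $s$ inputs, so at most $(h+g)s\le n$ inputs are assigned in total.

Number the classes $1,\dots,g$, pool by pool. Let $q_j^t$ and $v_j^t$ be the variables of the arc from input $j\in[s]$ of class $t$ to its pool. Define affine functions $\tau_t$ of $q$ as follows:

- For a correcting class, $\tau_t$ is the total proportion of those correcting classes of its pool that have number at most $t$.
- For a filling class, $\tau_t=1-\sum_j(1-jM_t)q^t_j$.

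To the attribute of correcting class $t$ we attach the equation

$$\sum_{j=1}^s\frac{q^t_j}{j}=\tau_{t-1}+M_t+\mathbb 1_{\{t=1\}}\big(\omega(q)-\sigma\big). \tag{5}$$

Move all terms to the left, and multiply the constant term by the sum of the proportions of the inputs assigned to the first pool. The resulting coefficient of input $i$ defines $a_{ir}$ for this attribute $r$. Unassigned inputs get coefficient zero. This specifies $X$.

*A face of $\operatorname{conv}(X)$.* We repeatedly turn a valid inequality for the current face into an equation. First set $v_{il}=0$ unless $i$ is assigned to $l$. Set $w=q$ and $\sum_iq_{il}=1$ for every pool, and make all quality constraints tight. They now coincide with (5).

In each pure pool the inequality $\sum_iv_{il}\ge1$ is valid, and we impose equality. At every remaining point of $X$, the pure pools form a selection.

Class 1 is correcting. For $t=1$, the left side of (5) lies in $[0,1]$, while $0<\tau_0+M_1<1$. Hence the integer $\omega(q)-\sigma$ is zero, and the selection lies in $V_0$.

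Proceed through $t=1,\dots,g$. Suppose that each earlier class has exactly one open arc and that $0<\tau_{t-1}\le W_{t-1}$. Then class $t$ has positive total proportion. For a correcting class this follows from (5), and for a filling class the total is $1-\tau_{t-1}>0$. So $\sum_jv_j^t\ge1$ is valid, and we impose equality. If $j$ is the open input, then:

| Class $t$ | $q_j^t$ | $\tau_t$ |
|---|---|---|
| first correcting class of its pool | $j(\tau_{t-1}+M_t)$ | $jM_t+j\,\tau_{t-1}$ |
| later correcting class | $j(\tau_{t-1}+M_t)$ | $jM_t+(j+1)\tau_{t-1}$ |
| filling class | $1-\tau_{t-1}$ | $jM_t+(1-jM_t)\tau_{t-1}$ |

Since $jM_t<W_t\le1$, in every case $\tau_t=jM_t+b_j\tau_{t-1}$ with $0<b_j\le s+1$. Therefore

$$jM_t<\tau_t\le(j+1)M_t\le W_t, \tag{6}$$

and the induction continues.

Conversely, take any selection in $V_0$ and any one input from each class. The table gives positive proportions that sum to one in each pool and satisfy (5). The final face $F$ therefore contains exactly $|V_0|s^g$ points of $X$, and it is their convex hull.

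*Hardness of the face.* Let $V_t$ be the projection of these points onto the proportions of the pure pools and the variables $(v,q)$ of classes $1,\dots,t$. When input $j$ of class $t$ is open, $v^t=\mathbf e_j$, and $q^t$ is $\mathbf e_j$ times an affine function of $\tau_{t-1}$ with nonzero slope. So $V_t$ is the image of

$$\{(x,\mathbf e_j,\tau_{t-1}(x)\mathbf e_j)\mid x\in V_{t-1},\ j\in[s]\}$$

under an invertible linear map. By (6), Proposition 4.2 applies at every step. Hence $(V_g,\tau_g)$ is $2^g\kappa_0$-hard.

Every point of $F\cap X$ has $w=q$ and $\sum_iw_{il}=1$, so it lies in $X^{\rm bil}$. If $R$ is convex and $X^{\rm bil}\subseteq R\subseteq\operatorname{conv}(X)$, then $R\cap\operatorname{aff}(F)=F$. Adding equations to a formulation of $R$ and projecting gives a formulation of $\operatorname{conv}(V_g)$ of the same size $S$. By Proposition 4.1,

$$S\ \ge\ \frac{|V_0|}{4\kappa_0}\Big(\frac s2\Big)^{g}-1 .$$

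If $\ell\le k+1$, then $h\le1$, $|V_0|=s^h$ and $\kappa_0=1$. Since $h+g=\ell+k=e$, this proves (c), and also (b) in this range.

If $\ell\ge k+2$, apply Proposition 4.3 with $\varepsilon/3$. Since $g+\lceil h/2\rceil=e$, we obtain $S=\Omega(n^{e-2\varepsilon/3})$, which proves (b). ∎

## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proceedings of ESA*, 2014.

[2] D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. arXiv:1302.2340, 2013.

[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[4] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

[5] M. Conforti, G. Cornuéjols, and G. Zambelli. Extended formulations in combinatorial optimization. *Annals of Operations Research*, 204:97–143, 2013. (General background.)

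[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[7] C. D'Ambrosio, J. Linderoth, and J. Luedtke. Valid inequalities for the pooling problem with binary variables. Technical Report 1682, University of Wisconsin–Madison, 2010.

[8] S. S. Dey, B. Kocuk, and A. Santana. A study of rank-one sets with linear side constraints and application to the pooling problem. arXiv:1902.00739, 2019.

[9] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[10] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

[11] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313:67–83, 2013.

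[12] J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841, 2015.

[13] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21:277–292, 1974.

[14] J. Luedtke, C. D'Ambrosio, J. Linderoth, and J. Schweiger. Strong convex nonlinear relaxations of the pooling problem. arXiv:1803.02955, 2018.

[15] D. J. Papageorgiou, A. Toriello, G. L. Nemhauser, and M. W. P. Savelsbergh. Fixed-charge transportation with product blending. *Transportation Science*, 46:281–295, 2012.

[16] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

[17] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31:354–357, 1985.

[18] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

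[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
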